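\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{claim}[definition]{Claim}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\Z}{\mathbb{Z}}

\title{Almost linear lower bounds for approximate popularity testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a graph $G=(V,E)$ on $n$ nodes with strict preferences, a matching is popular if it loses no election against another matching. Bérczi-Kovács and Kosztolányi showed that popularity can be tested in $\mathcal{O}(|E|)$ time. We ask how much a randomized algorithm can save if it only has to tell a popular matching from one that loses by at least $\varepsilon n$ votes. For telling a stable matching from such a matching, $\mathcal{O}(n/\varepsilon)$ rank queries suffice.

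We prove that for every $0<\delta\le 1/2$ there is an $\varepsilon=\delta^{\mathcal{O}(\log(1/\delta))}$ for which the task needs more than $n^{2-\delta}$ queries on large complete bipartite graphs, even if both preference lists and ranks can be queried. Running the linear time algorithm on a random sample takes $\mathcal{O}(n^{2-\varepsilon/17})$ time, and we show that the optimal exponent is $2-\Theta(\varepsilon)$ when only the lists can be queried. The bound $n^{2-\delta}$ also holds for the analogous approximate tests of whether a popular roommates matching is fractional popular, and of whether a given matching is maximum.
\end{abstract}

\section{Introduction}

In a roommates instance, every node of an $n$-node graph $G=(V,E)$ ranks its neighbors in a strict order and regards being unmatched as the worst outcome. Two matchings are compared by an election in which each node votes for the matching that gives it the better outcome, and abstains if the outcomes are the same. The \textbf{unpopularity margin} $\Delta(M)$ is the maximum, over all matchings $M'$, of the number of votes for $M'$ minus the number of votes for $M$ \cite{McC08}. Matching $M$ is \textbf{popular} if $\Delta(M)=0$, a notion due to G\"ardenfors \cite{Gar75}. An edge is \textbf{blocking} if both of its ends prefer it to their outcome in $M$, and $M$ is \textbf{stable} if no edge is blocking.

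Biró et al.\ \cite{BIM10} tested popularity by computing a maximum weight matching, and Huang and Kavitha \cite{HK13} gave a linear time test for bipartite graphs. Bérczi-Kovács and Kosztolányi \cite{BK23} reached $\mathcal{O}(|E|)$ time in all graphs, by reducing the problem to deciding whether a given matching is maximum. A faster algorithm cannot read its whole input. It is natural to allow such an algorithm to use randomness and to overlook narrow defeats.

We therefore consider algorithms that know $G$ and $M$ and access the preferences by queries. A \textbf{list query} $(v,i)$ returns the $i$th choice of $v$, and a \textbf{rank query} $(v,u)$ returns the position of $u$ in the list of $v$. An \textbf{$\varepsilon$-tester} is a randomized, adaptive algorithm that accepts with probability at least $2/3$ if $M$ is popular, and rejects with probability at least $2/3$ if $\Delta(M)\geq\varepsilon n$.

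If only stable matchings have to be accepted, this relaxation helps a great deal. The two ends of a non-blocking edge of $M'$ give $M'$ no net gain, so $\Delta(M)\ge\varepsilon n$ implies that there are at least $\varepsilon n/2$ blocking edges. One of them is found by $\mathcal{O}(n/\varepsilon)$ rank queries on random pairs. We show that for popularity the exponent tends to $2$ as $\varepsilon$ tends to $0$.

\subsection*{Our contribution}

\begin{enumerate}
\item For every $0<\delta\le1/2$ there is an $\varepsilon=\delta^{\mathcal{O}(\log(1/\delta))}$ such that an $\varepsilon$-tester needs more than $n^{2-\delta}\ge |E|^{1-\delta/2}$ list and rank queries on large complete bipartite graphs (Theorem \ref{thm:main}).
\item The algorithm of \cite{BK23}, applied to a random sample, is an $\varepsilon$-tester with running time $\mathcal{O}(n^{2-\varepsilon/17})$. So $\varepsilon$ has to depend on $\delta$ above. For $\varepsilon\le 1/24$, a tester that only makes list queries needs more than $n^{2-23\varepsilon}$ of them. In that model the optimal exponent is therefore $2-\Theta(\varepsilon)$ (Theorem \ref{thm:list}).
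\item The bound $n^{2-\delta}$ extends to approximate versions of two other tasks considered in \cite{BK23}: deciding whether a popular matching is fractional popular (Theorem \ref{thm:frac}), and deciding whether a given matching is maximum (Theorem \ref{thm:max}).
\end{enumerate}

Section \ref{sec:prev} recalls dual witnesses and earlier lower bounds. The main result is proved in Section \ref{sec:main}. Section \ref{sec:list} treats list queries, and Section \ref{sec:appl} contains the two applications.

\section{Previous results}\label{sec:prev}

\subsubsection*{Some notations}

Let $M$ be a perfect matching. The weight $w_M(uv)$ of an edge outside $M$ is $2$, $0$ or $-2$, according to whether both, one or none of its ends prefer it to their edge in $M$. Edges of $M$ have weight $0$. A loop of weight $-1$ at each node stands for being unmatched. Thus the weight of a matching, completed with loops, is its lead over $M$ in the election.

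A \textbf{fractional matching} is a nonnegative vector on the edges and loops that sums to $1$ at every node. Matching $M$ is \textbf{fractional popular} if no fractional matching has positive weight.

We use the following consequence of a theorem of Erd\H{o}s and R\'enyi \cite{ER64}. If the edges of a bipartite graph with $N$ nodes on each side are present independently, each with probability at least $(\ln N)^2/N$, then it has a perfect matching with probability $1-o(1)$.

\subsection{Dual witnesses}

A \textbf{dual witness} for $M$ consists of values $\alpha_v\ge-1$ on the nodes and $y_Z\ge0$ on the odd node sets such that
\[
\alpha_u+\alpha_v+\sum_{Z\ni u,v}y_Z\ge w_M(uv)\quad(uv\in E),\qquad \sum_v\alpha_v+\sum_Z\frac{|Z|-1}{2}\,y_Z=0 .
\]
By weak duality a witness proves that $M$ is popular, and a witness with $y=0$ proves that $M$ is fractional popular; see \cite{Kav19,BK23}. Edges of weight $-2$ satisfy their constraint automatically.

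\subsection{Previous lower bounds}

Ng and Hirschberg \cite{NH90} proved that deciding stability exactly takes $\Omega(n^2)$ queries, and Gonczarowski et al.\ \cite{GNOR19} proved this for randomized algorithms. The latter paper also treats matchings that are far from stable, where distance is the number of partners that must be changed. A single blocking edge can make that distance large, while the margin is then at most $2$.

The closest results concern estimating the size of a maximum matching up to $\varepsilon n$. For every $\delta>0$ there is an $\varepsilon>0$ for which this takes $\Omega(n^{2-\delta})$ queries. Behnezhad, Roghani and Rubinstein \cite{BRR24} proved it for adjacency lists, and Azarmehr, Behnezhad, Roghani and Rubinstein \cite{ABRR25} for adjacency matrices. These theorems do not apply to testing, where the algorithm is handed a matching that is exactly optimal in one of the two cases. The implication goes the other way, since an estimator also solves the problem of Theorem \ref{thm:max}.

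We borrow several ideas from this line of work. Hiding a few important edges among many similar ones comes from \cite{BRR23}. Doing so recursively, so that fewer cycles are found at each level, comes from \cite{BRR24}. Our links play the role of the pseudo edges of \cite{ABRR25}, and filling lists with dummies goes back to Parnas and Ron \cite{PR07}. The new ingredients are a construction that works for a public matching (Subsection \ref{subsec:wrap}) and its analysis (Subsection \ref{subsec:analysis}).

\section{Lower bound for list and rank queries}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\delta\le1/2$, let $\varepsilon=\delta^{C\log(1/\delta)}$, and let $n$ be even and sufficiently large. Then every $\varepsilon$-tester makes more than $n^{2-\delta}$ queries in the worst case, even if $G=K_{n/2,n/2}$ and $M$ is a perfect matching.
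\end{theorem}

We first encode reachability in a digraph by preferences. Then we build random digraphs in which it is hard to tell no path from linearly many disjoint paths.

\subsection{Reduction from reachability}

Let $H$ be a digraph with disjoint vertex sets $S$ and $T$. Consider an instance with a perfect matching $M$. We call the edges of $M$ \textbf{couples}, and write $x^+$ and $x^-$ for the nodes of couple $x$. Suppose that the couples are the vertices of $H$, one couple $\bar x$ for each $x\in S\cup T$, and two further disjoint sets $Z^-$ and $Z^+$ of \textbf{dummies}. The instance \textbf{represents} $H$ if every edge outside $M$ has weight $-2$, except for:
\begin{enumerate}[i)]
\item a blocking edge $\bar x^+x^-$ for every $x\in S$, and a blocking edge $x^+\bar x^-$ for every $x\in T$;
\item an edge $x_1^+x_2^-$ of weight $0$ for every arc $x_1x_2$ of $H$;
\item possibly some edges $x^+z^-$ $(z\in Z^-)$ and $z^+x^-$ $(z\in Z^+)$ of weight $0$, where $x\in V(H)$.
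\end{enumerate}

\begin{lemma}\label{lem:represent}
Let an instance represent $H$. If $H$ has no $S$--$T$ path, then $M$ is fractional popular, and hence popular. If $H$ has $K$ vertex-disjoint $S$--$T$ paths, then $\Delta(M)\ge2K$.
\end{lemma}
\begin{proof}
In the first case let $Y$ consist of the vertices reachable from $S$, the dummies in $Z^-$, and the couples $\bar x$ with $x\in T$. Put $(\alpha_{x^+},\alpha_{x^-})=(-1,1)$ for $x\in Y$, and $(1,-1)$ for every other couple. Then $\alpha_{x_1^+}+\alpha_{x_2^-}$ is negative only if $x_1\in Y$ and $x_2\notin Y$, and no edge in i)--iii) is of this kind. On blocking edges the sum is $2$. So $(\alpha,0)$ is a witness.

In the second case each path from $x\in S$ to $x'\in T$ gives an alternating path that starts with couple $\bar x$ and ends with couple $\bar x'$. Switching along it uses two blocking edges and some edges of weight $0$, and leaves two nodes unmatched. Each path therefore gains $2$.
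\end{proof}

\subsection{Systems and the exploration game}

Fix an integer $m\ge2$ and a probability $p$, and let $r=4m$.

\begin{definition}
A \textbf{system} $\Sigma$ of length $L\ge 2m$ consists of a finite abelian group $A$ of \textbf{labels}, a surjective homomorphism $\mu:A\to\Z_r$, and two sequences $P_1^b,\dots,P_L^b$ $(b=0,1)$ of doubly stochastic $A\times A$ matrices, called its \textbf{versions}. The value $\mu(x)$ is the \textbf{mark} of $x$. In both versions the first $m$ and the last $m$ matrices must be \textbf{idle}: they replace a label by a uniformly random label with the same mark.
\end{definition}

There are layers $0,\dots,L$. A \textbf{step} from label $x$ in layer $t-1$ to layer $t$ draws a label according to row $x$ of $P_t^b$. A step from label $x$ in layer $t$ to layer $t-1$ uses column $x$. A \textbf{route} is a sequence $x_0,\dots,x_L$ with $\mu(x_0)=-1$, $\mu(x_L)=1$, and all \textbf{transition probabilities} $P_t^b(x_{t-1},x_t)$ positive. Routes are \textbf{disjoint} if they differ in every layer.

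Version $b$ and an integer $N$ define a random digraph $H^b$. Each layer has $N$ \textbf{sites}. A site $v$ contains the vertices $(v,a)$, $a\in A$, and has an independent uniform value $\theta(v)\in\ker\mu$. The label of $(v,a)$ is $\theta(v)+a$, so its mark is $\mu(a)$. Let $S$ be the set of vertices of mark $-1$ in layer $0$, and $T$ the set of vertices of mark $1$ in layer $L$.

Each pair of sites $u,v$ in layers $t-1,t$ is \textbf{linked} independently with probability $p$. For a linked pair we draw a uniform label $x$ and a step from $x$ to a label $x'$. We then add one arc, from the vertex of label $x$ in $u$ to the vertex of label $x'$ in $v$. The labels along an $S$--$T$ path form a route. A \textbf{link query} names two sites and returns the arc between them, if there is one.

We analyze link queries through the following game, which is played in an unknown version $b$. The player builds a graph whose vertices are also called sites. Each site $v$ has a layer and a hidden label $\lambda(v)$. There are three moves.
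\begin{itemize}
\item \textbf{Root.} The player names a layer. A new site with a uniform label is created there.
\item \textbf{Grow.} The player names a site $u$, a neighboring layer and $a\in A$. A new site $v$ is created in that layer, together with the edge $uv$. Its label is drawn by a step from $\lambda(u)+a$. We call $u$ the \textbf{parent} of $v$.
\item \textbf{Probe.} The player names $a\in A$ and non-adjacent sites $u,v$ in neighboring layers, where the pair $\{u,v\}$ has not been probed before. With probability $1-p$ the probe fails. Otherwise the edge $uv$ is added, a label $x$ is drawn by a step from $\lambda(u)+a$ to the layer of $v$, and the player is told $x-\lambda(v)$.
\end{itemize}
When a site is created the player is told its mark, and may then \textbf{shift} its label by adding any element of $A$. Afterwards the label does not change. At the end the player outputs $0$ or $1$.

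In the game with limits $(Q,D)$, a move that would produce more than $Q$ sites or a degree above $D$ is not completed, and the game ends with output $0$. Let $\Adv(\Sigma,Q,D)$ be the largest absolute difference between the probabilities of output $1$ in the two versions, over all randomized players.

\begin{lemma}\label{lem:game}
Let an algorithm make at most $B$ link queries. For every $Q>0$, its acceptance probabilities on $H^0$ and $H^1$ differ by at most
\[
\Adv(\Sigma,Q,4pN)+4pB/Q+2(L+1)Ne^{-2pN/3}.
\]
\end{lemma}
\begin{proof}
We may assume that no query is repeated. A player simulates the algorithm, keeping a site of label $\theta(v)$ for each site $v$ at which a link has been found.

Let an arc join $(u,a)$ and $(v,a')$, in either direction. Since the matrices are doubly stochastic, $a$ is uniform and independent of $\theta$, and $\theta(v)+a'$ is obtained by a step from $\theta(u)+a$. So a query on two existing sites is a probe with uniform $a$.

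For any other query the player decides by a coin of its own whether there is a link. If there is one and neither site exists, it creates $u$ as a root and shifts it to mark $0$. Now one site, say $u$, exists. The player grows $v$ from $u$ with uniform $a$, chooses $a'$ uniformly among the elements with the announced mark, and shifts by $-a'$. This gives the correct joint distribution of $a$, $a'$ and $\theta(v)$.

The simulation is exact unless a limit is exceeded. The expected number of sites is at most $2pB$, and a given site has more than $4pN$ links with probability at most $e^{-2pN/3}$. Markov's inequality and a union bound, in both versions, finish the proof.
\end{proof}

\subsection{Wrapping a system}\label{subsec:wrap}

From a system $\Sigma$ and a probability $\rho>0$ we construct a system $W_\rho(\Sigma)$ of length $L+4m$. In its middle part the steps of $\Sigma$ are mixed with much more frequent steps that lie on no route. Two ramps prevent the marks from revealing which steps are which.

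The label group is $A'=\Z_r^m\times(\Z_{L+1}\times A)$. We write a label as $(s_0,\dots,s_{m-1},s_m)$ with $s_m=(c,x)$. Its mark is $s_0$. The elements of $\Z_r$ other than $\pm1$ are \textbf{blank}. The layers have the following \textbf{depths}, in order:
\[
\underbrace{0,\dots,0}_{m+1},\ 1,\dots,m-1,\ \underbrace{m,\dots,m}_{L+1},\ m-1,\dots,1,\ \underbrace{0,\dots,0}_{m+1}.
\]
The layers of depth $m$ form the \textbf{core} and correspond to the layers of $\Sigma$. The steps that change the depth form the left and the right \textbf{ramp}. Let $\sigma=-1$ on the left ramp and $\sigma=1$ on the right one, and define involutions $\tau_1,\dots,\tau_m$ of $A'$ for each ramp.
\begin{itemize}
\item For $i<m$, the map $\tau_i$ swaps $s_{i-1}$ and $s_i$ if one of them is $\sigma$ and the other is blank.
\item If $c=0$ and $\mu(x)=\sigma$, then $\tau_m$ changes $s_{m-1}$ from $\sigma$ to $0$, or from $0$ to $\sigma$.
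\end{itemize}
All other labels are fixed by these maps.

Steps within depth $0$ are idle. Every other step is \textbf{rare} with probability $\rho$ and \textbf{common} otherwise. To redraw a coordinate means to replace it by an independent uniform value.
\begin{enumerate}
\item An \textbf{inward} step, from depth $i-1$ to depth $i$, redraws $s_i,\dots,s_m$ and then, if it is rare, applies $\tau_i$.
\item An \textbf{outward} step, from depth $i$ to depth $i-1$, applies $\tau_i$ if it is rare and then redraws $s_i,\dots,s_m$.
\item The $t$th forward step in the core keeps $s_0,\dots,s_{m-1}$. If it is rare, it keeps $c$ and moves $x$ according to $P_t^b$. If it is common, it adds $1$ to $c$ and redraws $x$. The backward step uses the transpose of $P^b_t$ and subtracts $1$, respectively.
\end{enumerate}
All these matrices are doubly stochastic, and those in 1 and 2 are transposes of each other. So $W_\rho(\Sigma)$ is a system.

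\begin{lemma}\label{lem:routes}
If version $0$ of $\Sigma$ has no route, then neither has version $0$ of $W_\rho(\Sigma)$. If version $1$ of $\Sigma$ has $f|A|$ disjoint routes with transition probabilities at least $\eta$, then version $1$ of $W_\rho(\Sigma)$ has at least $\frac{f}{2r(L+1)}|A'|$ disjoint routes with transition probabilities at least $\rho\eta/|A'|$.
\end{lemma}
\begin{proof}
Take a route of $W_\rho(\Sigma)$ and follow it inward from either end. At every depth $i<m$, the first non-blank symbol of $s_0,\dots,s_i$ is $\sigma$. Indeed, this holds at depth $0$, and it is preserved by appending a symbol and by $\tau_i$.

The symbols $s_0,\dots,s_{m-2}$ do not change between the two layers of depth $m-1$. So they are all blank, and $s_{m-1}$ changes from $-1$ to $1$. This requires the left $\tau_m$ to turn $-1$ into $0$ and the right $\tau_m$ to turn $0$ into $1$. Hence $(c,\mu(x))$ is $(0,-1)$ in the first core layer and $(0,1)$ in the last. As $c$ counts the common core steps modulo $L+1$, all $L$ core steps are rare. The values of $x$ then form a route of the same version of $\Sigma$, which proves the first statement.

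For the second, take one of the given routes $x_0,\dots,x_L$ and a word of $m-1$ blanks. At depth $i<m$, let $s_0,\dots,s_{m-1}$ be this word with $\sigma$ inserted at position $i$, and let $s_m$ be $(0,x_0)$ on the left and $(0,x_L)$ on the right. In core layer $t$ use the word followed by $s_{m-1}=0$ and $s_m=(0,x_t)$. This is a route with the required transition probabilities. Different choices give disjoint routes, and their number is
\[
(r-2)^{m-1}f|A|=\Big(1-\frac1{2m}\Big)^{m-1}\frac{f|A'|}{r(L+1)}\ge\frac{f|A'|}{2r(L+1)}.\qedhere
\]
\end{proof}

\subsection{Analysis of the wrapped system}\label{subsec:analysis}

The next proposition is the main step. Roughly, $Q$ sites in $W_\rho(\Sigma)$ are worth only about $pQ^2$ sites in $\Sigma$.

\begin{prop}\label{prop:step}
Let $0<Q'\le Q$ and $D'=2\rho D\ge2$. Let $\ell$ be a positive integer with $4\ell\le m$ and $\rho^\ell\le pQ$. Then
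\[
\Adv(W_\rho(\Sigma),Q,D)\le\Adv(\Sigma,Q',D')+2\Big(Q^2\rho^m+Qe^{-D'/6}+\frac{7pQ^2(D')^{4\ell}}{Q'}\Big).
\]
\end{prop}

Fix a player for $W_\rho(\Sigma)$ with limits $(Q,D)$. An edge of its graph is called rare, inward, and so on, after the step drawn for it. Let $\Gamma$ be the subgraph formed by the core sites and the rare edges between them. A component of $\Gamma$, or of the graph of a player for $\Sigma$, is \textbf{awake} if it contains a probe edge or a path with $4\ell$ edges. Otherwise it is \textbf{dormant}. We show that few sites of $\Gamma$ are awake, and that only these sites are needed to simulate the player.

\begin{lemma}\label{lem:awake}
In either version, except with probability at most $Q^2\rho^m+Qe^{-D'/6}+6pQ^2(D')^{4\ell}/Q'$, the final graph $\Gamma$ has maximum degree at most $D'$ and has at most $Q'$ sites in awake components.
\end{lemma}
\begin{proof}
Each new core edge is rare with probability $\rho$ given the past, and a site receives at most $D$ edges. By the Chernoff bound, the degree condition fails with probability at most $Qe^{-\rho D/3}=Qe^{-D'/6}$.

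The grow edges form a forest $F$, which we picture with the roots on top. Give each grow edge $e$ independent random data $\omega_e$, consisting of its rare/common coin and all further randomness of its step. We run the game with a referee who reads these data only when they are needed. Given everything read so far, the unread data are independent and have their original distribution.

For $i$ at most the depth of $v$, let $\pre_i(v)$ denote the coordinates $s_0,\dots,s_i$ of $\lambda(v)$. The referee draws the label of a root at once and stores every prefix it computes. To announce the mark of a new site it computes $\pre_0$ recursively. Suppose that $i<m$ and $\pre_i(v)$ is not stored. Let $u$ be the parent of $v$ and $e=uv$. The offsets and shifts chosen by the player are known, and there are two cases.
\begin{enumerate}[a)]
\item If $e$ is idle, or both of its ends have depth greater than $i$, then $\pre_i(v)$ is determined by $\pre_i(u)$. The referee computes $\pre_i(u)$ and does not read $\omega_e$.
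\item Otherwise $e$ is a ramp edge whose smaller depth is some $j\le i$, and the referee reads $\omega_e$. If $e$ is inward or common, it remains to compute $\pre_j(u)$. If $e$ is outward and rare, then $v$ has depth $i$, and it remains to compute $\pre_{i+1}(u)$.
\end{enumerate}
If the index reaches $m$ in this recursion, we declare a \textbf{failure} and stop the game.

After a successful probe the referee \textbf{exposes} its two ends, one after the other. To expose $v$, it reads the data of all edges on the path of $F$ from the root to $v$, and stores all labels on this path with their prefixes. It can then answer the probe.

\begin{claim}\label{cl:fail}
The probability of a failure is at most $Q^2\rho^m$.
\end{claim}
\begin{proof}
Suppose that the recursion started at a new site $v$ reaches index $m$ at an ancestor $w$. For $0\le i<m$, let $e_i$ be the edge at which the index rises from $i$ to $i+1$ for the last time. From then on the index, and hence the depth, is at least $i+1$. Thus $e_i$ is the first edge that enters depth $i$ on the path from $w$ down to $v$. In particular $e_0,\dots,e_{m-1}$ are determined by $v$ and $w$.

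All these edges are rare. Moreover, their data were unread before the current move. Indeed, the data of an outward edge into a site of depth $i$ are read only when $\pre_i$ of that site is computed and stored, and the recursion would have stopped at the stored value. Given the past, a fixed pair $v,w$ therefore causes a failure with probability at most $\rho^m$. There are at most $Q^2$ pairs.
\end{proof}

The edges on the path of an exposure that lie on no earlier such path form its \textbf{batch}. A batch is a final segment of the path, possibly empty. When the game stops, the referee reads the data of all remaining edges of $F$, which form a \textbf{last batch}. Rules a) and b) never read the data of a core edge. So these data are first read with the batch of the edge, and the batch is determined before it is read.

A \textbf{run} is a downward path in $F$ of $\ell$ rare core edges from the same batch. Each site is the lowest site of at most one downward path with $\ell$ edges, so the expected number of runs is at most $Q\rho^\ell\le pQ^2$.

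Call a site an \textbf{anchor} if it is an end of a probe edge, the top site of the batch of an exposure, or the lowest site of a run. There are at most $Q^2/2$ probes, and a successful one gives at most four anchors. Hence the expected number of anchors is at most $3pQ^2$.

\begin{claim}\label{cl:anchor}
If there is no failure, every path of $\Gamma$ with $4\ell$ edges contains an anchor.
\end{claim}
\begin{proof}
This is clear if the path uses a probe edge. Otherwise it lies in $F$ and contains a downward path with $2\ell$ edges. On that path the edges of the last batch form a final segment. If this segment has at least $\ell$ edges, it contains a run. If not, the first $\ell$ edges belong to batches of exposures. Then either they form a run, or two consecutive ones belong to different batches. In the latter case their common site is the top site of the lower batch.
\end{proof}

Assume that there is no failure and that $\Gamma$ has maximum degree at most $D'$. By Claim \ref{cl:anchor} every awake component contains an anchor, and each of its sites is within distance $4\ell$ of an anchor. At most $2(D')^{4\ell}$ sites are that close to a given anchor. By Markov's inequality, there are more than $Q'/(2(D')^{4\ell})$ anchors with probability at most $6pQ^2(D')^{4\ell}/Q'$. Together with Claim \ref{cl:fail} this proves the lemma.
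\end{proof}

Call a player for $\Sigma$ \textbf{modest} if it ignores the marks of all sites outside layers $0$ and $L$. In the next two lemmas the simulating player does not know the version, and the simulation is valid in both versions.

\begin{lemma}\label{lem:modest}
The player for $W_\rho(\Sigma)$ can be simulated exactly by a modest player for $\Sigma$ whose graph is $\Gamma$.
\end{lemma}
\begin{proof}
The coordinate $x$ of a core site is represented by the label of a site in the game for $\Sigma$. The simulator itself tosses all rare/common coins and keeps all other coordinates, including the whole labels of sites outside the core.

A grow or probe between core layers is copied to the game for $\Sigma$ if its coin is rare. For a probe this coin is tossed first. The simulator decides the success of all other probes. Any other creation of a core site draws $x$ uniformly and is carried out by a root move. Shifts of $x$ are copied.

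Hidden coordinates matter in only two other places. First, $\tau_m$ depends on the coordinate $x$ of a site, but only through its mark and only in layers $0$ and $L$ of $\Sigma$. Second, a successful probe that is not copied may have a core site $v$ as its second site. The answer then contains the difference between a redrawn value $x$ and the hidden coordinate of $v$. This difference is uniform and independent of all labels, so the simulator draws it directly. If $\tau_m$ needs $\mu(x)$, this is computed from the difference and the mark of $v$.
\end{proof}

\begin{lemma}\label{lem:dormant}
A modest player for $\Sigma$ with limits $(Q,D')$ can be simulated by a player who builds only the awake components. The simulation is exact until a probe succeeds within a dormant component, and this happens with probability at most $pQ(D')^{4\ell}$.
\end{lemma}
\begin{proof}
Two sites of a dormant component are at distance less than $4\ell$, also in the final graph. So at most $Q(D')^{4\ell}$ such pairs are ever probed, which gives the probability bound.

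Fix the random choices of the modest player. For every edge $e=uv$, with $u$ in layer $t-1$ and $v$ in layer $t$, its history records offsets $a_e,a'_e$ such that the step of $e$ joined the labels $\lambda(u)+a_e$ and $\lambda(v)+a'_e$. Given the history, the probability of a labeling is proportional to
\begin{equation}\label{eq:product}
\prod_{e=uv}P^b_t\big(\lambda(u)+a_e,\ \lambda(v)+a'_e\big)
\end{equation}
if it has the known marks in layers $0$ and $L$, and is zero otherwise. In particular different components are independent. A factor of \eqref{eq:product} sums to $1$ over the label of either end. It is also the distribution produced by growing that end from the other one, with the recorded offset and a suitable shift.

A dormant component $K$ is a tree. Call it \textbf{pinned} if it meets layer $0$ or $L$. In that case every edge at a site of $K$ is idle, because $4\ell\le m$. So all marks in a pinned component are known, and any one of them forces the others. Summing out the labels of $K$ from the leaves gives two facts, both conditional on the history and on all labels outside $K$.
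\begin{enumerate}[i)]
\item For $v\in K$, the label $\lambda(v)$ is uniform, or uniform subject to its known mark if $K$ is pinned. Given $\lambda(v)$, the other labels of $K$ are distributed as if $K$ were grown from $v$.
\item Suppose that a probe succeeds between $K$ and a site $u\notin K$. Its answer is uniform, or, if $K$ is pinned, uniform subject to the mark forced by the new idle edge. Given the answer, the labels of $K$ are distributed as if the new edge and then $K$ were grown from $u$.
\end{enumerate}

The simulator copies moves that involve only awake sites. A root move, or a grow after which the component is still dormant, is only recorded. If the new site is in layer $0$ or $L$, the simulator announces the forced mark when the component was already pinned, and a uniform mark otherwise. Before a grow that wakes a component, it builds the component as in i), starting with a root move and a shift.

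For a probe with an end in a dormant component, the simulator decides success itself. Suppose that the probe succeeds and joins two different components. If both are dormant, the simulator builds one of them as in i). It then draws the answer and builds the remaining dormant component as in ii). This is possible because the simulator need not be modest, so it knows the mark of $u$.

By i) and ii), the history and the labels of the awake sites have the correct joint distribution after every move.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Apply Lemmas \ref{lem:modest} and \ref{lem:dormant}, and run the resulting player with limits $(Q',D')$. Let it output $0$ if the simulation cannot continue or the original limits are exceeded. Its output agrees with that of the original player outside the exceptional events of Lemmas \ref{lem:awake} and \ref{lem:dormant}. Since $Q'\le Q$, we have $pQ(D')^{4\ell}\le pQ^2(D')^{4\ell}/Q'$. Adding the error probabilities of the two versions gives the bound.
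\end{proof}

\subsection{The hard instances}\label{subsec:hard}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\gamma=\delta/4$, $\beta_j=(3/2)^j\gamma$ and $\gamma_j=\gamma/36^j$. Let $k$ be the least integer with $\beta_k\ge1$, and put $m=\lceil12/\gamma_k\rceil$. Then $k=\mathcal{O}(\log(1/\delta))$ and $m=\delta^{-\mathcal{O}(1)}$. In estimates involving $N$ we regard $\delta$ as fixed and let $N\to\infty$. Put
\[
p=N^{\gamma-1},\quad Q_j=N^{1-\gamma-\beta_j},\quad D_j=2^{j+2}N^{\gamma_j},\quad \rho_j=N^{\gamma_{j+1}-\gamma_j},\quad \ell_j=\lceil2\beta_j/\gamma_j\rceil .
\]
Let $\Sigma_k$ be the system of length $2m+1$ with $A=\Z_r$ and $\mu$ the identity, in which every step keeps the label, except that the middle step of version $1$ negates it. Version $0$ has no route and version $1$ has one. For $j<k$ let $\Sigma_j=W_{\rho_j}(\Sigma_{j+1})$. From now on $A$, $L$ and $H^b$ refer to $\Sigma_0$. Note that $A$ and $L=2m+1+4mk$ do not depend on $N$.

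\begin{claim}\label{cl:indist}
The acceptance probabilities on $H^0$ and $H^1$ of an algorithm with $\mathcal{O}(N^{2-\delta})$ link queries differ by $o(1)$.
\end{claim}
\begin{proof}
Let $j<k$. We have $D_{j+1}=2\rho_jD_j$ and $\ell_j\le3\beta_j/\gamma_j\le m/4$. Since $\rho_j\le N^{-\gamma_j/2}$, we also have $\rho_j^{\ell_j}\le N^{-\beta_j}=pQ_j$. So Proposition \ref{prop:step} applies. Its first error term is at most $N^2N^{-6}$, and the second is exponentially small. For the third, $D_{j+1}^{4\ell_j}=\mathcal{O}(N^{\beta_j/3})$, and therefore
\[
pQ_j\cdot\frac{Q_j}{Q_{j+1}}\cdot D_{j+1}^{4\ell_j}=\mathcal{O}\big(N^{-\beta_j+\beta_j/2+\beta_j/3}\big)=o(1).
\]
As $Q_k<1$, we have $\Adv(\Sigma_k,Q_k,D_k)=0$. Hence $\Adv(\Sigma_0,Q_0,D_0)=o(1)$. Finally $D_0=4pN$ and $pN^{2-\delta}/Q_0=N^{-\gamma}$, so Lemma \ref{lem:game} gives the claim.
\end{proof}

Let $f=r^{-1}(2r(L+1))^{-k}$.

\begin{claim}\label{cl:paths}
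$H^0$ has no $S$--$T$ path. With probability $1-o(1)$, $H^1$ has at least $f|A|N$ vertex-disjoint $S$--$T$ paths.
\end{claim}
\begin{proof}
By Lemma \ref{lem:routes}, version $0$ has no route, and version $1$ has at least $f|A|$ disjoint routes with transition probabilities $\Omega(\rho_0\cdots\rho_{k-1})=\Omega(N^{\gamma_k-\gamma})$. Fix such a route $x_0,\dots,x_L$. Between the $N$ vertices of label $x_{t-1}$ in layer $t-1$ and the $N$ vertices of label $x_t$ in layer $t$, arcs appear independently with probability $\Omega(N^{\gamma_k-1})$. They contain a perfect matching with probability $1-o(1)$. There are constantly many routes and layers, so with probability $1-o(1)$ each route gives $N$ paths. All these paths are disjoint.
\end{proof}

Given $n$, let $N=\lfloor n/(6(L+1)|A|)\rfloor$. For large $n$ the number of paths in Claim \ref{cl:paths} is at least $fn/(12(L+1))$. This is at least $\varepsilon n$ if $C$ is a large enough absolute constant.

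It remains to represent $H=H^b$. Take a dummy $z_v\in Z^-$ for every site $v$. Together with the couples $x$ and $\bar x$ this gives at most $3|V(H)|\le n/2$ couples, and we fill up to $n/2$ with dummies in $Z^+$. The two sides of $G$ are given by the signs.

For a vertex $x$ in layer $t<L$, the default list of $x^+$ starts with the nodes $z_v^-$ for all sites $v$ of layer $t+1$. It continues with $x^-$ and then with all other neighbors in a fixed order. For every arc from $x$ to a vertex $x_1$ of a site $v$, exchange $z_v^-$ and $x_1^-$ in this list. These exchanges are disjoint, since two sites are joined by at most one arc. The ends of the required blocking edges rank each other first and their partners second. Every other node ranks its partner first. All remaining positions are filled in a fixed order.

This instance represents $H$. Each position and each entry of a list is affected by at most one pair of sites, and that pair is known in advance. So a list or rank query is answered by at most one link query. By Lemma \ref{lem:represent} and Claim \ref{cl:paths}, the acceptance probabilities of an $\varepsilon$-tester in the two versions differ by at least $1/3-o(1)$. By Claim \ref{cl:indist} it makes more than $n^{2-\delta}$ queries.
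\end{proof}

\section{The optimal exponent for list queries}\label{sec:list}

If the input consists of the preference lists alone, we can determine the saving in the exponent up to a constant factor.

\begin{theorem}\label{thm:list}
\begin{enumerate}[i)]
\item For $0<\varepsilon\le1$ there is an $\varepsilon$-tester for all roommates instances that makes only list queries, never rejects a popular matching, and runs in $\mathcal{O}(n^{2-\varepsilon/17})$ time.
\item For $0<\varepsilon\le1/24$ and sufficiently large even $n$, an $\varepsilon$-tester that makes only list queries needs more than $n^{2-23\varepsilon}$ of them in the worst case on $K_{n/2,n/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of i)]
Call the edges of $M$ and the unmatched nodes \textbf{units}. Let $h=\lceil16/\varepsilon\rceil\le17/\varepsilon$ and $\eta=\min\{1,3n^{-1/h}\}$. Sample each unit independently with probability $\eta$, and accept if more than $10\eta n$ units are sampled. Otherwise read the lists of the sampled nodes, and test the restriction of $M$ in the induced instance by the linear time algorithm of \cite{BK23}. This takes $\mathcal{O}(\eta n^2)$ time. A matching that defeats the restriction extends to one that defeats $M$, so a popular matching is always accepted.

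Let $M'$ defeat $M$ by at least $\varepsilon n$ votes. We may assume that $\eta<1$. The edges of $M'\setminus M$ join the units into paths and cycles. A component with $j>h$ units is cut into pieces of at most $h$ units by deleting at most $2j/h$ edges from $M'$. Smaller components are pieces themselves. A deletion lowers the lead by at most $4$, so a lead of at least $\varepsilon n-8n/h\ge\varepsilon n/2$ remains.

A piece contributes at most $2h$ to this lead, so at least $\varepsilon n/(4h)\ge4n/h^2$ pieces contribute a positive amount. If all units of one of them are sampled, the restriction is not popular. This fails to happen with probability at most $\exp(-4n\eta^h/h^2)\le e^{-4}$. The sample is too large with probability at most $1/10$, and $e^{-4}+1/10<1/3$.
\end{proof}

For the lower bound we store each arc at only one of its ends, so that a path can be found only through many coincidences at once. The same principle is used for digraphs whose arcs can be followed in one direction only \cite{HS12}.

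\begin{proof}[Proof of ii)]
Let $g=\lfloor1/(6\varepsilon)\rfloor\ge4$, so that $3/g\le23\varepsilon$. Put $N=\lfloor n/(11g)\rfloor$ and $p=(\ln N)^2/N$. Take layers $0,\dots,2g$ of $N$ sites each, where site $v$ has the vertices $(v,0)$ and $(v,1)$. Let $\theta(v)=0$ in the first and last layers, and let $\theta(v)\in\Z_2$ be independent and uniform elsewhere. Let $S$ consist of the vertices $(v,0)$ of the first layer, and $T$ of the vertices $(v,1)$ of the last.

Link sites of consecutive layers independently with probability $p$. In version $0$, a link $uv$ gives the two forward arcs from $(u,a)$ to $(v,a+\theta(u)+\theta(v))$. Version $1$ is the same, except that a further $1$ is added on arcs into the last layer. Version $0$ has no $S$--$T$ path. In version $1$, perfect matchings of links give $N$ disjoint $S$--$T$ paths with probability $1-o(1)$.

Call the sites of odd layers \textbf{hubs}. For each hub $v$ choose a uniformly random ordering $u_1,\dots,u_N$ of the next layer. For both vertices $x$ of $v$, the list of $x^+$ starts with the minus nodes of $N$ fixed dummies in $Z^-$. It continues with $x^-$, the two minus nodes of $u_1$, those of $u_2$, and so on. If $v$ is linked to $u_j$, exchange the $j$th dummy with the minus node of the out-neighbor of $x$ in $u_j$. Store the arcs entering $v$ in the lists of the nodes $x^-$ in the same way, using an independent ordering of the previous layer and $N$ dummies in $Z^+$. Everything else is fixed as in Subsection \ref{subsec:hard}.

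This represents the digraph with $(8g+12)N\le n$ nodes and some unused dummies. Since $2N\ge\varepsilon n$ for large $n$, Lemma \ref{lem:represent} shows that an $\varepsilon$-tester distinguishes the two versions.

A list query inspects at most one index $j$ on one side of one hub $v$. We tell the algorithm $u_j$ and whether it is linked to $v$. When a link is found, or when at least $N/2$ indices of $v$ have been inspected, we \textbf{open} $v$ and reveal its four lists entirely. With $B=\mathcal{O}(N^{2-3/g})$ queries the expected number of opened hubs is at most $B(p+2/N)$. So with probability $1-o(1)$ at most $Q=N^{1-2/g}$ hubs are opened.

Condition on the past and on the current query opening $v$. If this query finds a link, its other end is uniform among at least $N/2$ sites. All other uninspected sites are linked to $v$ independently with probability $p$. As $2/N\le p$, two given sites are both linked to $v$ with probability at most $3p^2$.

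A path of revealed links from the first layer to the last begins with $g+1$ distinct non-hub sites, joined in turn by $g$ distinct opened hubs. Summing over these sites and over the positions of these hubs in the order of opening, the first $Q$ opened hubs give such a path with probability at most
\[
\big((g+1)N\big)^{g+1}Q^g(3p^2)^g=\mathcal{O}\big(N^{-1}(\ln N)^{4g}\big)=o(1).
\]

Suppose that no such path is revealed. In every component of revealed links that meets the last layer, flip $\theta$ on all sites outside the last layer. This exchanges the two versions without changing any answer. So every transcript without such a path is equally likely in both versions, and $B$ queries do not suffice.
\end{proof}

\section{Applications}\label{sec:appl}

In this section $\delta$, $\varepsilon$ and $n$ are as in Theorem \ref{thm:main}, and $H$ is the digraph of Subsection \ref{subsec:hard}. Algorithms may be randomized and must be correct with probability at least $2/3$. Queries are counted in the worst case.

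\subsection{Testing fractional popularity}

A popular matching fails to be fractional popular if an alternating path leads from a blocking edge to a suitable odd cycle \cite{BK23}. Placing such cycles at $T$ gives the following.

\begin{theorem}\label{thm:frac}
Let $G=K_n$, and let the perfect matching $M$ be promised to be popular. More than $n^{2-\delta}$ list and rank queries are needed to tell whether $M$ is fractional popular or some fractional matching has weight at least $\varepsilon n$.
\end{theorem}
\begin{proof}
Take the instance of Subsection \ref{subsec:hard} and append the missing neighbors to the ends of the lists. For $x\in T$, let $x^+$ now rank its partner first, and let both nodes of $\bar x$ rank $x^+$ first and each other second. The blocking edge at $x$ is thereby replaced by a triangle on $\{x^+,\bar x^+,\bar x^-\}$ with edges of weight $0$.

Define $\alpha$ as in Lemma \ref{lem:represent} with $Y=V(H)\cup Z^-$, but give value $-1$ to both nodes of $\bar x$ for $x\in T$. Together with $y=2$ on the triangles this is a witness, so $M$ is always popular.

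If $H$ has no $S$--$T$ path, take the vector $\alpha$ of Lemma \ref{lem:represent} and give value $0$ to both nodes of $\bar x$ for $x\in T$. As $\alpha_{x^+}=1$ for $x\in T$, this is a witness with $y=0$.

On the other hand, given an $S$--$T$ path, switch along the corresponding alternating path up to its triangle, and put $1/2$ on the edges of the triangle. This uses one blocking edge and one loop, so it gains $1$. Disjoint paths can be used together. Claims \ref{cl:indist} and \ref{cl:paths} finish the proof.
\end{proof}

\subsection{Testing maximum matching}

\begin{theorem}\label{thm:max}
Let a matching $M$ of an unknown bipartite graph on $n$ nodes be given explicitly. More than $n^{2-\delta}$ adjacency list, adjacency matrix and degree queries are needed to tell whether $M$ is maximum or there is a matching with at least $|M|+\varepsilon n$ edges.
\end{theorem}
\begin{proof}
For every vertex $x$ of $H$ take an edge $x^+x^-\in M$. Attach an unmatched leaf to $x^-$ for $x\in S$, and to $x^+$ for $x\in T$. For every site $v$ take nodes $v^+$ and $v^-$, each matched in $M$ to a leaf of its own. Add isolated nodes to reach $n$.

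By default, join $x^+$ to $v^-$ for all sites $v$ of the next layer, and $x^-$ to $u^+$ for all sites $u$ of the previous layer. For every arc from $x_1$ in site $u$ to $x_2$ in site $v$, replace the edges $x_1^+v^-$ and $u^+x_2^-$ by $x_1^+x_2^-$ and $u^+v^-$, in the same positions of the adjacency lists.

The degrees do not depend on $H$, and every query is answered by at most one link query. No augmenting path passes through a node that is matched to a leaf. So the augmenting paths correspond to the $S$--$T$ paths of $H$, and Claims \ref{cl:indist} and \ref{cl:paths} apply.
\end{proof}

\section*{Open questions}

When rank queries are allowed, our bounds place the saving in the exponent between $\varepsilon/17$ and $2^{-\Omega(\sqrt{\log(1/\varepsilon)})}$. Is it polynomial in $\varepsilon$, as it is for list queries? Our hard instances are dense. Does a lower bound of $|E|^{1-\delta}$ also hold for graphs with $n^{1+c}$ edges, for every fixed $0<c<1$?

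\end{document}
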